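# On Removing Unstable Controller Modes in Linear Quadratic Gaussian Control with Order-Independent Performance Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Controller reduction usually leaves the unstable part of a controller untouched. We determine when prescribed unstable poles can be removed from a stabilizing controller for a strictly proper multivariable plant, and how much this can cost in normalized Linear Quadratic Gaussian (LQG) control. The rest of the controller may be redesigned, and its total order may grow. Removal is possible exactly when a parity margin $\beta\in[0,1]$ is positive, and $\beta=1$ if none of the removed poles is real. The LQG cost then needs to grow by a factor of at most $\exp(C(\gamma/\beta)\log^3(\gamma/\beta))$. Here $\gamma$ is two plus the original closed-loop $\mathcal H_\infty$ norm, and $C$ depends only on the numbers of inputs and outputs. Scalar examples with $\beta=1$ force a factor $\exp(c\gamma/\log\gamma)$. The proofs also determine, up to logarithmic factors in the exponent, the constant in Treil's stable rank theorem.

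## 1 Introduction

A stabilizing controller, even an LQG-optimal one, may itself be unstable. Its unstable modes make it hazardous to operate when a sensor fails or the loop is opened. Standard reduction methods cannot remove them, since the usual stability test requires the number of unstable controller poles to stay fixed [2].

Ren, Zheng, Fazel and Li [1] bounded the LQG cost of a stable perturbation of a general controller. They also proposed truncating *unstable* modes of single-input single-output (SISO) controllers, and left the multivariable (MIMO) case open. Their proposal raises two questions:

1. *Which unstable modes of a general MIMO controller can be removed without losing internal stability?*
2. *How much LQG performance must be given up, and does the loss grow with the order of the system?*

**Our contributions.** We answer both questions for strictly proper plants and the normalized LQG cost, when the rest of the controller may be redesigned.

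- A set of unstable poles can be removed if and only if its parity margin $\beta$ is positive. The cost then needs to grow by a factor of at most $\exp(C(\gamma/\beta)\log^3(\gamma/\beta))$, whatever the orders of the plant and controller (Theorem 2). The same bound, with a margin that depends only on the plant, holds for replacing the controller by a stable one (Corollary 1).
- A factor $\exp(c\gamma/\log\gamma)$ can be unavoidable, even for SISO plants with $\beta=1$ (Theorem 3). For fixed $\beta$ and fixed input and output dimensions, the worst-case factor is therefore $\exp(\gamma^{1+o(1)})$.
- Behind the upper bound is an explicit estimate for invertible solutions of real matrix Bezout equations (Theorem 1).

The constant $C$ is not made explicit. We reduce the number of unstable modes, and do not bound the number of stable modes added.

### 1.1 Related work

Youla, Bongiorno and Lu [3] showed that a stable stabilizing controller exists exactly under the parity interlacing property; see also [4]. The existence criterion in Theorem 2 is a variant of theirs, and our contribution is the performance bound. The order of such a controller cannot be bounded by the plant order alone [5]. Ganesh and Pearson [6] treated SISO $\mathcal H_2$ optimization over stable controllers by logarithmic interpolation, which is also the idea behind our lower bound. Design methods based on sufficient conditions appear in [7, 8].

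The closest results come from function theory. Treil [9] proved that if $\|f_1\|_\infty,\|f_2\|_\infty\le1$ and $|f_1|+|f_2|\ge\delta$ on the disc, then $f_1g_1+f_2g_2=1$ has a holomorphic solution with $g_1,g_1^{-1},g_2$ bounded by a constant $C_T(\delta)$. Wick [10] proved a version with real coefficients under a sign condition. Both theorems are scalar and are stated without a rate. Quadrat [11] derived qualitative MIMO consequences of stable rank.

Mortini and Wick [12] showed that real $H^\infty$ has stable rank two, and conjectured a version with norm control [12, Conjecture 4.1]. Our Proposition 2 gives such control with polynomial bounds. We are not aware of an earlier order-independent LQG bound for removing unstable poles from MIMO controllers.

### 1.2 Paper outline

Section 2 states the problem, and Section 3 proves the Bezout estimate. Section 4 applies it to controllers, and Section 5 gives the lower bound. Section 6 concludes. The appendices contain background results and technical proofs.

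### 1.3 Notation

We write $\mathcal{RH}_\infty$ for the real-rational proper stable transfer matrices, and $\|\cdot\|_\infty$, $\|\cdot\|_2$ for the $\mathcal H_\infty$ and $\mathcal H_2$ norms. Poles are counted with McMillan multiplicity. We identify the right half-plane with the unit disc $\mathbb D$ through $z=(s-1)/(s+1)$. The pseudo-hyperbolic metric is $\rho$, and the Laplacian is $\nabla^2$.

A function is *symmetric* if it equals $f^\#(z):=\overline{f(\bar z)}$. To *symmetrize* $f$ is to replace it by $(f+f^\#)/2$. The ring of bounded symmetric holomorphic functions on $\mathbb D$ is $H^\infty_{\mathbb R}$. For vectors, $|n|$ is the Euclidean norm and $n\cdot x=\sum_j n_jx_j$. Positive constants $c,C$ may change from line to line and depend only on the sizes of the vectors and matrices involved.

## 2 Preliminaries and Problem Statement

### 2.1 General dynamic controllers

Let $G$ be a real-rational strictly proper $p\times m$ plant, and consider the loop
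$$\tilde y=G(u+w),\qquad u=K(\tilde y+v),$$
where $w,v$ are independent unit white noises. All controllers are real-rational and strictly proper, and all realizations are minimal. With $Y=(I-GK)^{-1}$, the map from $(w,v)$ to $(\tilde y,u)$ is
$$T(K)=\begin{bmatrix}YG&Y-I\\ KYG&KY\end{bmatrix}.$$
The controller is internally stabilizing if and only if $T(K)\in\mathcal{RH}_\infty$. Its normalized LQG cost is then $J(K)=\|T(K)\|_2^2$ [1, Lemmas 1 and 2]. We fix a stabilizing $K$ and set
$$\gamma:=2+\|T(K)\|_\infty .$$

Take normalized coprime factorizations $G=NM^{-1}=\tilde M^{-1}\tilde N$, and write $K=UV^{-1}$ with $\tilde MV-\tilde NU=I$. The stabilizing controllers are
$$K_Q=(U+MQ)(V+NQ)^{-1},$$
with $Q\in\mathcal{RH}_\infty$ strictly proper. The poles of $K_Q$ in $\operatorname{Re}s\ge0$ are the zeros of $\det(V+NQ)$ there [4, 13].

**Lemma 1.** *The transfer matrices $T(K_Q)-T(K)$ and $Q$ have the same $\mathcal H_2$ norm and the same $\mathcal H_\infty$ norm. There are $\tilde U,\tilde V\in\mathcal{RH}_\infty$ such that*
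$$Y=V\tilde M=I+N\tilde U,\qquad YG=N\tilde V,\qquad \|V\|_\infty,\|\tilde U\|_\infty,\|\tilde V\|_\infty\le\gamma. \tag{1}$$

*Proof.* Substitution gives $Y=V\tilde M$ and
$$T(K_Q)+\begin{bmatrix}0&I\\0&0\end{bmatrix}=\begin{bmatrix}V+NQ\\U+MQ\end{bmatrix}\begin{bmatrix}\tilde N&\tilde M\end{bmatrix}.$$
With $\tilde U=M^{-1}KY$ and $\tilde V=M^{-1}(I+KYG)$, we also have
$$T(K)+\begin{bmatrix}0&0\\I&0\end{bmatrix}=\begin{bmatrix}N\\M\end{bmatrix}\begin{bmatrix}\tilde V&\tilde U\end{bmatrix}.$$
On the imaginary axis, $[N;M]$ is an isometry and $[\tilde N\ \tilde M]$ is a co-isometry. Also, $[N;M]$ has a stable left inverse. All claims follow. ∎

### 2.2 Problem statement

Let $\Lambda$ be a sub-multiset of the poles of $K$ in $\operatorname{Re}s>0$, closed under conjugation. A controller $K_r$ **removes** $\Lambda$ if it internally stabilizes $G$ and its poles in $\operatorname{Re}s\ge0$ are exactly those of $K$ with $\Lambda$ deleted. We seek such a controller with $J(K_r)$ bounded in terms of $J(K)$.

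Define
$$b(s)=\prod_{\lambda\in\Lambda}\frac{s-\lambda}{s+\bar\lambda},\qquad \beta=\min\Big\{1,\ \inf_{\sigma>0,\ b(\sigma)<0}\|G(\sigma)\|\Big\}. \tag{2}$$
We call $\beta$ the **parity margin**. The infimum is over the points $\sigma$ with an odd number of real elements of $\Lambda$ to their right. In particular, $\beta=1$ if $\Lambda$ has no real elements.

## 3 Invertible solutions of Bezout equations

Throughout this section, $0<\varepsilon\le1/2$, $L=\log(1/\varepsilon)$ and $\ell\ge1$. The following result is our main tool.

**Theorem 1.** *Let $D$ and $E$ be $p\times p$ and $p\times m$ matrices over $H^\infty_{\mathbb R}$ of norm at most one. Suppose that:*

1. *$[D\ E]$ has a right inverse over $H^\infty_{\mathbb R}$ of norm at most $e^\ell$;*
2. *wherever $\|E(z)\|<\varepsilon$, we have $|\det D(z)|\ge e^{-\ell}$, and $\det D(z)>0$ if $z$ is real.*

*Then there is a matrix $Q$ over $H^\infty_{\mathbb R}$ such that $D+EQ$ is invertible and*
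$$\|Q\|_\infty,\ \|(D+EQ)^{-1}\|_\infty\le\exp(C\ell\varepsilon^{-1}L^2).$$

We first find a unit congruent to $\det D$ modulo the entries of $E$. This is the only step with an exponential loss. We then realize that unit as $\det(D+EQ)$ with a polynomial loss.

### 3.1 A bound for the scalar equation

Let $n\in(H^\infty_{\mathbb R})^k$ with $|n|\le1$, and write $\Omega_t=\{z\in\mathbb D:|n(z)|<t\}$. By the maximum principle, the components of $\Omega_t$ are simply connected. The next lemma is a version of Carleson's interpolation theorem [14]. We prove it by Wolff's method in Appendix B.1.

**Lemma 2.**

*(a) Let $\psi$ be symmetric and holomorphic on $\Omega_\varepsilon$, with $|\psi|\le1$. There are $H\in H^\infty_{\mathbb R}$ and a symmetric holomorphic $y$ on $\Omega_{\varepsilon/2}$, both bounded by $C\varepsilon^{-1}L$, such that $H=\psi+n\cdot y$ on $\Omega_{\varepsilon/2}$.*

*(b) Let $f\in H^\infty_{\mathbb R}$ with $|f|\le1$. Suppose $f=n\cdot y$ on $\Omega_\varepsilon$, where $y$ is symmetric and holomorphic and $|y|\le1$. Then $f=n\cdot x$ for some $x\in(H^\infty_{\mathbb R})^k$ with $|x|\le\varepsilon^{-C}$.*

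When $\Omega_\varepsilon$ is empty, (b) is the corona theorem with polynomial bounds.

**Proposition 1.** *Let $d\in H^\infty_{\mathbb R}$ with $|d|\le1$. Suppose that $|d|\ge e^{-\ell}$ on $\Omega_\varepsilon$, and that $d>0$ at the real points of $\Omega_\varepsilon$. Then there is $x\in(H^\infty_{\mathbb R})^k$ such that $f=d+n\cdot x$ is a unit, and $x,f,f^{-1}$ are bounded by $\exp(C\ell\varepsilon^{-1}L^2)$.*

The difficulty is that $\arg d$ has no uniform bound on $\Omega_\varepsilon$. As in [9, 10], we subtract a holomorphic correction with bounded real part and then interpolate. Those papers construct the correction from Carleson contours. We obtain it from one linear Dirichlet problem.

*Proof.* By dilation and normal families, we may assume that $n$ and $d$ are holomorphic near $\overline{\mathbb D}$.

**Step 1: a divergence-free field.** Choose a smooth convex nondecreasing $\Psi$ that equals $t$ for $t\ge-\ell$ and is constant for $t\le-\ell-2$. Fix a smooth convex $\Phi$ with bounded derivative, with $\Phi=0$ on $(-\infty,0]$ and $\Phi(\log2)\ge1$. For $0<\eta\le1$, put
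$$a=\Psi(\log|d|),\qquad v=\eta+\Phi\big(\log(2|n|/\varepsilon)\big).$$
Both functions are smooth and subharmonic, with $-\ell-2\le a\le0$ and $0<v\le CL$. On $\Omega_\varepsilon$, the function $a=\log|d|$ is harmonic. Outside $\Omega_\varepsilon$ we have $v\ge1$, and on $\Omega_{\varepsilon/2}$ we have $v=\eta$.

Since $\nabla^2v/v\ge0$, the problem
$$v\nabla^2P-P\nabla^2v=-\nabla^2a\ \text{ in }\mathbb D,\qquad P=0\ \text{ on }\partial\mathbb D \tag{3}$$
has a solution smooth on $\overline{\mathbb D}$, and $P\ge0$ by the maximum principle. Hence
$$\nabla^2P\ge-\nabla^2a/v\ge-\nabla^2a,$$
because $v\ge1$ wherever $\nabla^2a\neq0$. So $P+a$ is subharmonic, and it is nonpositive on the boundary. This gives $0\le P\le\ell+2$, uniformly in $\eta$.

By (3), the field $\nabla a+v\nabla P-P\nabla v$ is divergence-free. It therefore equals $(\vartheta_y,-\vartheta_x)$ for a smooth real function $\vartheta$. Equivalently,
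$$\bar\partial(a+i\vartheta)=P\,\bar\partial v-v\,\bar\partial P. \tag{4}$$

**Step 2: the correction.** Write $P=(P+a)-a$, a difference of subharmonic functions bounded by $\ell+2$. By Lemma 4(b) in Appendix A, there is a function $u$ with $|u|\le C\ell L$ whose $\bar\partial$-derivative is the right side of (4). Then $g_\eta=a+i\vartheta-u$ is holomorphic, and $|\operatorname{Re}g_\eta|\le C\ell L$. We add a constant to $\vartheta$ so that $\operatorname{Im}g_\eta(0)=0$.

On a component of $\Omega_{\varepsilon/2}$, the function $P$ is harmonic and
$$\vartheta=\arg d+\eta P^*+\text{const},$$
where $P^*$ is a harmonic conjugate of $P$. For two fixed points $z,z'$ of the component, interior gradient estimates bound $P^*(z)-P^*(z')$ independently of $\eta$.

Take a locally uniform subsequential limit of $g_\eta$ as $\eta\to0$, and symmetrize it. We obtain a symmetric holomorphic $g$ such that $|\operatorname{Re}g|\le C\ell L$, and such that $\arg d-\operatorname{Im}g$ oscillates by at most $C\ell L$ on each component of $\Omega_{\varepsilon/2}$.

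**Step 3: choosing branches.** A component invariant under conjugation contains a real point, where $d>0$. On such a component, take the branch of $\log d$ that is real at this point. The other components come in conjugate pairs. On one member of each pair, take a branch with $|\arg d-\operatorname{Im}g|\le\pi$ at some point, and reflect it to the other member. Then $\psi=\log d-g$ is symmetric and holomorphic on $\Omega_{\varepsilon/2}$, with $|\psi|\le C\ell L$.

**Step 4: interpolation.** Lemma 2(a) gives $H=\psi+n\cdot y$ on $\Omega_{\varepsilon/4}$, with $H$ and $y$ bounded by $S=C\ell\varepsilon^{-1}L^2$. Put $f=e^{g+H}$, so that $|f^{\pm1}|\le e^{CS}$. On $\Omega_{\varepsilon/4}$,
$$f-d=d\,(e^{n\cdot y}-1)=n\cdot\Big(d\,\frac{e^{n\cdot y}-1}{n\cdot y}\,y\Big),$$
and the vector in parentheses is holomorphic and bounded by $Se^S$. Lemma 2(b) now gives $f-d=n\cdot x$ with $|x|\le e^{CS}$. ∎

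### 3.2 From determinants to matrices

A tuple in a commutative ring is *unimodular* if it generates the unit ideal. The ring has *stable rank at most two* if, for every unimodular triple $(f_1,f_2,f_3)$, some pair $(f_1+x_1f_3,\ f_2+x_2f_3)$ is unimodular. The next two results are proved in Appendices B.2 and B.3.

**Proposition 2.** *Let $f_1,f_2,f_3\in H^\infty_{\mathbb R}$ have norm at most one, with $|f_1|+|f_2|+|f_3|\ge\delta$ on $\mathbb D$ and $0<\delta\le1/2$. Then there are $x_1,x_2,g_1,g_2\in H^\infty_{\mathbb R}$ of norm at most $\delta^{-C}$ such that*
$$g_1(f_1+x_1f_3)+g_2(f_2+x_2f_3)=1.$$

**Lemma 3.** *Let $R$ be a commutative ring of stable rank at most two. Let $[D\ E]$ be right invertible over $R$, with $D$ square. If a unit $f$ is congruent to $\det D$ modulo the entries of $E$, then $\det(D+EQ)=f$ for some $Q$ over $R$.*

*Proof of Theorem 1.* Apply Proposition 1 to $d=\det D$ and the vector $n$ of entries of $E/\sqrt p$, at level $\varepsilon/\sqrt p$. We obtain a unit
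$$f=\det D+\sum_{i,j}E_{ij}x_{ij}.$$
The matrices $D,E$, a right inverse of $[D\ E]$, and the functions $f,f^{-1},x_{ij}$ are all bounded by $S=\exp(C\ell\varepsilon^{-1}L^2)\ge2$.

We claim that whenever such data are bounded by a number $S\ge2$, the equation $\det(D+EQ)=f$ has a solution with $\|Q\|_\infty\le S^C$. The theorem then follows from Cramer's rule.

Suppose the claim fails for some $p,m$. For each $\nu\in\mathbb N$, choose data with bound $S_\nu\ge2$ for which no solution has norm at most $S_\nu^\nu$. Let $R$ be the ring of sequences $(h_\nu)$ in $H^\infty_{\mathbb R}$ such that $\|h_\nu\|_\infty\le S_\nu^{\alpha}$ for some $\alpha$ independent of $\nu$.

For a unimodular triple in $R$, the sum of the moduli of its $\nu$-th terms lies between $S_\nu^{-\alpha}$ and $S_\nu^{\alpha}$ for some $\alpha\ge1$. After scaling, Proposition 2 applies termwise and shows that $R$ has stable rank at most two.

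The chosen data satisfy the hypotheses of Lemma 3 over $R$. We thus get solutions with $\|Q_\nu\|_\infty\le S_\nu^{\alpha}$ for a fixed $\alpha$. This is a contradiction for $\nu\ge\alpha$. ∎

## 4 Controller reduction via removal of unstable modes

### 4.1 Removing a prescribed set of modes

**Theorem 2.** *Let $K$ internally stabilize the strictly proper $p\times m$ plant $G$, and let $\gamma,\Lambda,\beta$ be as in Section 2. A controller removing $\Lambda$ exists if and only if $\beta>0$. In that case it can be chosen so that*
$$\|T(K_r)-T(K)\|_\infty\le\Gamma,\qquad \|T(K_r)-T(K)\|_2^2\le\Gamma\sum_{\lambda\in\Lambda}\operatorname{Re}\lambda,\qquad J(K_r)\le\Gamma J(K),$$
*where*
$$\Gamma=\exp\Big(C\,\frac\gamma\beta\,\log^3\frac\gamma\beta\Big)$$
*and $C$ depends only on $p$ and $m$.*

*Proof.* Extract from $V$ the Blaschke–Potapov factors of the zeros in $\Lambda$, taking conjugate zeros together. This gives $V=\Theta V_0$ over $\mathcal{RH}_\infty$, with $\Theta$ inner, $\det\Theta=b$ and $\|V_0\|_\infty\le\gamma$.

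**Necessity.** Suppose $K_Q$ removes $\Lambda$. Then $\det(V+NQ)/\det V_0$ has no zeros or poles on $[0,\infty)$ and equals $1$ at infinity, so it is positive there.

If $G(\sigma)=0$ for some $\sigma\ge0$, then $N(\sigma)=0$, and $V(\sigma)$ is invertible by (1). The ratio then equals $b(\sigma)$, so $b(\sigma)>0$. Thus $G$ does not vanish on the compact closure of $\{\sigma>0:b(\sigma)<0\}$, and $\beta>0$.

**Construction.** Suppose $\beta>0$. We apply Theorem 1 with
$$D=\Theta,\qquad E=\tfrac12(1-b)N,\qquad \varepsilon=\frac{\beta}{8\gamma},\qquad \ell=p\log(5\gamma).$$
The factor $1-b$ is what will give the $\mathcal H_2$ bound. By (1),
$$\Theta\big[(1-b)V_0\tilde M+\operatorname{adj}\Theta\big]-2E\tilde U=(1-b)I+bI=I.$$
So $[D\ E]$ has a right inverse of norm at most $5\gamma$.

Now let $\|E(s)\|<\varepsilon$. If $|1-b(s)|\le1/2$, then $|b(s)|\ge1/2$, and $b(s)>0$ when $s$ is real.

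Otherwise $\|N(s)\|<\beta/(2\gamma)$, and (1) gives $\|Y(s)-I\|\le1/2$. Since $\det Y=b\det V_0\det\tilde M$ and $G=Y^{-1}N\tilde V$, we get
$$|b(s)|\ge(2\gamma)^{-p},\qquad \|G(s)\|<\beta. \tag{5}$$
If $s$ is real, (2) and (5) force $b(s)>0$.

Theorem 1 now gives $Q_1$ with $\Theta+EQ_1$ invertible and
$$\log\|Q_1\|_\infty\le C(\gamma/\beta)\log^3(\gamma/\beta).$$
We may take $Q_1$ rational. Indeed, $\Theta$ and $E$ are uniformly continuous on $\mathbb D$. For $t<1$ close to $1$, the function $\Theta(z)+E(z)Q_1(tz)$ is therefore uniformly close to $(\Theta+EQ_1)(tz)$, and so has a bounded inverse. The same holds when $Q_1(tz)$ is replaced by a Taylor polynomial of high degree.

Set $Q=\frac12(1-b)Q_1V_0$, which is strictly proper, and $K_r=K_Q$. Then
$$V+NQ=(\Theta+EQ_1)V_0,$$
so $K_r$ removes $\Lambda$.

**Performance.** On the imaginary axis, $|1-b|^2=2\operatorname{Re}(1-b)$. Contour integration gives
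$$\|1-b\|_2^2=\lim_{s\to\infty}s(1-b(s))=2\sum_{\lambda\in\Lambda}\operatorname{Re}\lambda.$$
The first two bounds now follow from Lemma 1.

For the third, note that $Z=Y-I$ is stable and $O(s^{-2})$ at infinity, so $\int\operatorname{tr}Z(i\omega)\,d\omega=0$. Also,
$$\log|\det(I+Z)|\le\operatorname{Re}\operatorname{tr}Z+\tfrac12\|Z\|_F^2.$$
The elements of $\Lambda$ are zeros of $\det Y$, so Bode's integral formula gives
$$\sum_{\lambda\in\Lambda}\operatorname{Re}\lambda\le\frac1{2\pi}\int_{-\infty}^{\infty}\log|\det Y(i\omega)|\,d\omega\le\tfrac12\|Z\|_2^2\le\tfrac12J(K).$$
The triangle inequality finishes the proof, after enlarging $C$. ∎

**Remark 1 (Comparison with the perturbation approach).** In the SISO case, let $X=YG$ and $\Delta=K_r-K$. Then $1-X\Delta=V/(V+NQ)$ vanishes on $\Lambda$. Hence $(1-X\Delta)^{-1}$ is unstable whenever a pole is removed, however small its residue. The hypothesis of [1, Theorem 3] is stability of this expression with $\Delta=K-K_r$, while its proof uses identities derived for $\Delta=K_r-K$. We therefore do not rely on that theorem.

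**Remark 2 (A polynomial regime).** Suppose $\|N(s)\|\ge\varepsilon_0$ wherever $\operatorname{Re}s>0$ and $|1-b(s)|>1/2$, with $0<\varepsilon_0\le1$. The proof then works with $\varepsilon=\varepsilon_0/4$ and gives $\Gamma=\gamma^{C(\varepsilon_0,p,m)}$. Only the largest singular value of $N$ enters this condition, so a MIMO plant needs gain in just one direction at each point.

### 4.2 Removing all unstable modes

For complete removal, the margin can be read from the plant alone. Define
$$\beta_G=\min\big\{1,\ \inf\{\|G(\sigma)\|:\sigma>0,\ G\text{ has an odd number of poles in }(\sigma,\infty)\}\big\}.$$
The condition $\beta_G>0$ is the parity interlacing property.

**Corollary 1.** *Let $G$ be strictly proper with $\beta_G>0$, and let $K$ internally stabilize $G$. There is a stable stabilizing controller $K_r$ with*
$$J(K_r)\le\Gamma J(K),\qquad \|T(K_r)\|_\infty\le\Gamma,\qquad \Gamma=\exp\big(C(\gamma/\beta_G)\log^3(\gamma/\beta_G)\big).$$

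*Proof.* The case $G=0$ is trivial. Otherwise, replace $K(s)$ by $K(s+\tau)$ with $\tau>0$ small. This preserves internal stability, moves any imaginary poles off the axis, and at most doubles $\gamma$ and $J$. Let $\Lambda$ contain all unstable poles, so that $\det V_0$ has constant sign on $[0,\infty]$.

Repeat the construction with $\beta_G$ in place of $\beta$. Only the deduction of $b(\sigma)>0$ from (5) changes. At such a point $\|G(\sigma)\|<\beta_G$, so $\det\tilde M(\sigma)$ has the same sign as $\det\tilde M(\infty)$. Also $\det Y(\sigma)>0$, and $\det V_0\det\tilde M=1$ at infinity. Hence $b(\sigma)>0$. ∎

## 5 Examples with an exponential loss

**Theorem 3.** *For each odd $k\ge3$, there are a SISO plant $G$ of order $2k+2$ and a stabilizing controller $K$ with the following properties.*

1. *Neither has a positive real pole, so $\beta=\beta_G=1$.*
2. *$4^k\le\gamma\le10\cdot4^k$ and $J(K)\le82\cdot16^k$.*
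3. *Every stabilizing controller $K_r$ without poles in $\operatorname{Re}s>0$, of any order, satisfies*
$$\log\big(1+\sqrt{J(K_r)}\big)\ge\frac{4^{k-2}}{k-1}.$$

*In particular, $J(K_r)\ge\exp(c\gamma/\log\gamma)\,J(K)$ for all large $k$.*

*Proof.* Put $\varrho=\frac45(1-z^2)=\frac{16s}{5(s+1)^2}$, and define
$$G=\frac{z^{2k}\varrho}{1+4z^2},\qquad Y=1+4^kz^{2k}\varrho^2,\qquad K=\frac{4^k\varrho\,(1+4z^2)}{Y}.$$
Then $(1-GK)^{-1}=Y$. Since $k$ is odd, $Y$ vanishes at $z=\pm i/2$. All entries of $T(K)$ are therefore polynomials in $z$, so $K$ is stabilizing. Claim 1 holds because $Y\ge1$ and $1+4z^2\ge1$ for real $z$.

On the unit circle, $|\varrho|\le8/5$ and $3\le|1+4z^2|\le5$. These give $\|T(K)\|_F^2\le32\cdot16^k|\varrho|^2$ there. Moreover, $\|\varrho\|_2^2=64/25$, and $|Y-1|\ge4^k$ at $z=i$. Claim 2 follows.

For claim 3, let $Y_r=(1-GK_r)^{-1}$. As $K_r$ is holomorphic in $\mathbb D$ and $Y_rG$ is stable, the zeros of $Y_r$ in $\mathbb D$ are simple and lie exactly at $\pm i/2$. Also $Y_r-1=Y_rGK_r=O(z^{2k})$ at $z=0$. Thus
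$$Y_r=(1+4z^2)e^h,\qquad h=-\log(1+4z^2)+O(z^{2k}),$$
with $e^h$ a rational outer function.

The coefficient of $z^{2k-2}$ in $h$ has modulus $4^{k-1}/(k-1)$. Write $\langle\cdot\rangle$ for the mean over the unit circle. Since $\langle\operatorname{Re}h\rangle=0$,
$$\frac{4^{k-1}}{k-1}\le2\langle|\operatorname{Re}h|\rangle=4\langle(\operatorname{Re}h)_+\rangle\le4\langle\log(1+|Y_r-1|)\rangle.$$
Normalized arc length corresponds to $d\omega/(\pi(1+\omega^2))$, and $Y_r-1$ occurs twice in $T(K_r)$. Hence
$$\langle|Y_r-1|^2\rangle\le2\|Y_r-1\|_2^2\le J(K_r).$$
Jensen's inequality gives claim 3. ∎

For $k=7$, the plant has order 16 and $J(K)<3\cdot10^{10}$. Stable stabilizing controllers exist, but each has cost above $10^{148}$. Padding $G$ with zero channels gives the same lower bound for any $p$ and $m$.

**Corollary 2.** *For small $\delta$, the best constant in Treil's theorem satisfies*
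$$\frac{c}{\delta\log(1/\delta)}\le\log C_T(\delta)\le\frac{C\log^3(1/\delta)}{\delta}.$$

*Proof.* For complex data, omit all symmetry requirements from the proofs of Lemma 2 and Proposition 1. The sign hypothesis is then unused. Take $d=f_1$, $n=f_2$, $\varepsilon=\delta/2$ and $\ell=\log(2/\delta)$, and set $g_1=1/f$ and $g_2=x/f$. This gives the upper bound.

For the lower bound, take $f_1=(1+4z^2)/5$ and $f_2=z^{2k}$. Splitting the disc at $|z|=(1-1/k)/2$ shows that $|f_1|+|f_2|\ge c4^{-k}$. Any invertible solution has $g_1=5e^h$ with $h=-\log(1+4z^2)+O(z^{2k})$. The coefficient estimate above gives $\log\|g_1\|_\infty\ge4^{k-2}/(k-1)$. ∎

## 6 Conclusion

Unstable modes of a MIMO controller can be removed whenever the parity margin is positive, with a relative LQG loss bounded independently of the system order. For a fixed margin and fixed input and output dimensions, the worst-case loss is $\exp(\gamma^{1+o(1)})$. We have not determined the sharp dependence on $\beta$, $p$ and $m$, or the number of stable modes needed to attain the bound.

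## Appendix A Background from function theory

**Lemma 4.** *All given functions below are smooth on $\overline{\mathbb D}$.*

*(a) Let $\varphi$ be subharmonic with $0\le\varphi\le1$. If $|\omega|^2\le A^2\nabla^2\varphi$ and $|\partial\omega|\le A\nabla^2\varphi$, then $\bar\partial u=\omega$ has a solution with $|u|\le CA$ on $\mathbb D$.*

*(b) If $f_1,f_2$ are subharmonic and $|f_i|\le S_i$, then $\bar\partial u=f_1\bar\partial f_2$ has a solution with $|u|\le CS_1S_2$.*

*Proof.* (a) By Uchiyama's lemma [15, Lemma 2.1], $\nabla^2\varphi\,\log(1/|z|)\,dx\,dy$ is a Carleson measure with an absolute constant. Wolff's theorem [16, Theorem VIII.2.2] states that if $|\omega|^2\log(1/|z|)$ and $|\partial\omega|\log(1/|z|)$ have Carleson constants $B_1$ and $B_2$, then there is a solution continuous on $\overline{\mathbb D}$ with $|u|\le C(\sqrt{B_1}+B_2)$ on the circle. This gives $|u|\le CA$ there. The bound extends inside because $\operatorname{Re}(e^{i\theta}u)+4A\varphi$ is subharmonic for each $\theta$.

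(b) Put $F_i=1+f_i/S_i\in[0,2]$ and $\varphi=\frac1{12}\sum_i(F_i^2+F_i)$. Then
$$12\nabla^2\varphi\ge\sum_i\big(2|\nabla f_i|^2/S_i^2+\nabla^2f_i/S_i\big),$$
so (a) applies with $A=CS_1S_2$. ∎

**Lemma 5** (Carleson [14]; see [17, Chapter 12]). *There is an absolute $\kappa\in(0,1)$ with the following property. For every finite Blaschke product $B$ and $0<\tau<1/4$, there is a finite union $\mathcal C$ of closed rectifiable curves in $\mathbb D$ such that:*

- *$\mathcal C$ winds once around each zero of $B$;*
- *$\tau\le|B|\le\tau^\kappa$ on $\mathcal C$;*
- *arc length on $\mathcal C$ is a Carleson measure with constant at most $\tau^{-C}$.*

## Appendix B Technical proofs

### B.1 Proof of Lemma 2

By dilation and normal families, assume that the data extend holomorphically across the circle. We symmetrize the solutions at the end. Put $w=n/\varepsilon$. Choose smooth cutoff functions $\chi,\chi_1$ of $w$ such that:

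- $\chi=1$ for $|w|\le0.5$ and $\chi=0$ for $|w|\ge0.8$;
- $\chi_1=1$ for $|w|\le0.8$ and $\chi_1=0$ for $|w|\ge0.9$.

(a) The function $\log(1+|w|^2)$ is subharmonic, with Laplacian at least $|w'|^2$ where $|w|\le1$. On that set,
$$\nabla^2(\chi_1^2|\psi|^2)\ge4\chi_1^2|\psi'|^2-C\chi_1|\psi'||w'|-C|w'|^2.$$
Hence, for large $C_0$, the function
$$\varphi_\psi=C_0\log(1+|w|^2)+\chi_1^2|\psi|^2$$
is subharmonic and lies in $[0,CL]$. It satisfies $\nabla^2\varphi_\psi\ge|w'|^2+|\psi'|^2$ where $|w|\le0.8$.

Let $\omega_j=\psi\,\bar w_j|w|^{-2}\bar\partial\chi$. It is supported where $0.5\le|w|\le0.8$, and
$$|\omega_j|\le C|w'|,\qquad |\partial\omega_j|\le C(|w'|^2+|\psi'|^2).$$
Lemma 4(a) gives $\bar\partial u_j=\omega_j$ with $|u_j|\le CL$. Then $H=\chi\psi-w\cdot u$ is holomorphic on $\mathbb D$, and $y=-u/\varepsilon$ is holomorphic on $\Omega_{\varepsilon/2}$. These functions have the required properties.

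(b) The smooth vector $x^0=\chi y+(1-\chi)f\bar n/|n|^2$ satisfies $n\cdot x^0=f$. Put $\omega_{jl}=\bar n_l|n|^{-2}\bar\partial x^0_j$, which vanishes on $\Omega_{\varepsilon/2}$. Then
$$|\omega_{jl}|\le\varepsilon^{-C}|n'|,\qquad |\partial\omega_{jl}|\le\varepsilon^{-C}\big(|n'|^2+|f'|^2+|y'|^2\mathbf 1_{\{|w|\le0.8\}}\big).$$
Apply Lemma 4(a), with $\varphi$ a multiple of $|n|^2+|f|^2+\sum_j\varphi_{y_j}$. It gives $\bar\partial u_{jl}=\omega_{jl}$ with $|u_{jl}|\le\varepsilon^{-C}$. Since $n\cdot\bar\partial x^0=0$, the functions
$$x_j=x^0_j-\sum_l(u_{jl}-u_{lj})n_l$$
are holomorphic, and $n\cdot x=f$. ∎

### B.2 Proof of Proposition 2

We first show that a bounded function can avoid prescribed values on a Carleson sequence by a polynomial margin. The proof combines the damping factors of Jones [18] with a colour-by-colour perturbation, as in Donaldson [19].

**Lemma 6.** *Let $z_j$ be finitely many points with $\sup_z\sum_j(1-\rho(z,z_j)^2)\le A$, where $A\ge2$. For any $\mu_j\in\mathbb C$, there is $x\in H^\infty_{\mathbb R}$ with $|x|\le1$ and $|x(z_j)-\mu_j|\ge A^{-C}$ for all $j$.*

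*Proof.* We work in the right half-plane. After conjugating some pairs $(z_j,\mu_j)$ and doubling $A$, we may assume $\operatorname{Im}z_j\ge0$.

Choose a maximal $\frac12$-separated subset of *centres* $w_i$, ordered so that $u_i=\operatorname{Re}w_i$ is nonincreasing. Assign each point to a centre within distance $\frac12$. Each centre receives at most $2A$ points.

Let $q$ be the least integer with $2^q\ge800A^2$, and define
$$k_i(s)=\frac{u_i}{s+\bar w_i},\qquad h_i=k_i^{q+2}\exp\Big(-\frac1A\sum_{l\ge i}k_l\Big).$$
We have $|k_i|\le1$ and $\operatorname{Re}k_i\ge|k_i|^2$. Comparison with $\int_0^\infty e^{-t/A}dt$ gives
$$\sum_i|k_i|^2\exp\Big(-\frac1A\sum_{l\ge i}\operatorname{Re}k_l\Big)\le A. \tag{6}$$

Let $z$ be assigned to $w_i$. Then $|k_i(z)|\ge1/4$, and $u_l\le3\operatorname{Re}z$ for $l\ge i$. Consequently,
$$|k_l(z)|^2\le\operatorname{Re}k_l(z)\le1-\rho(z,w_l)^2\qquad(l\ge i). \tag{7}$$
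In particular, $|h_i(z)|\ge4^{-q-2}/e$.

Because the centres are separated, we can colour them with an absolute number of colours so that centres of the same colour are far apart. By (7), we can arrange that $|k_l(z)|\le1/8$ whenever $l>i$, the centres $w_l,w_i$ have the same colour, and $z$ is assigned to $w_i$. Also $|k_l(\bar z)|\le|k_l(z)|$.

Fix one colour and arbitrary target values at its points. Consider the symmetric function
$$g=\sum_i\big(t_ih_i+\bar t_ih_i^\#\big),\qquad |t_i|\le1,$$
summed over that colour. By (6), $|g|\le2A$. Put $\lambda=4^{-q}/(200A)$, and choose the $t_i$ in order.

For a point $z$ assigned to $w_i$, the real-linear map $t\mapsto th_i(z)+\bar th_i^\#(z)$ has norm at least $|h_i(z)|$. So the values of $t_i$ that bring the partial sum within $\lambda$ of the target lie in a strip of width $2\lambda/|h_i(z)|$. The at most $2A$ strips cover area less than $\pi$ in the unit disc, and we choose $t_i$ outside them.

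By (6), the later terms change the value at $z$ by at most $2A\,8^{-q}\le\lambda/2$. Put $\theta=\lambda/(4A)\ge A^{-C}$. After scaling, for any $\alpha>0$, a symmetric function of norm at most $\alpha$ avoids the targets of one colour by $\alpha\theta$.

Now treat the colours $\nu=1,2,\dots$ in turn, with $\alpha_\nu=(\theta/4)^\nu$. At each stage, subtract the functions already chosen from the targets. The colours after $\nu$ contribute at most $\alpha_\nu\theta/2$. The sum of all these functions is the required $x$. ∎

*Proof of Proposition 2.* Put $\tau=(\delta/16)^{1/\kappa}$ and $r=\tau/12$. Fix $t<1$, and let $\mathbb D_t=\{|z|<t\}$. All distances below are pseudo-hyperbolic.

**Step 1: a separating contour.** By Carathéodory's approximation theorem, there is a finite Blaschke product $B$ with $|B-f_3|\le\tau/4$ at all points within distance $\frac12$ of $\mathbb D_t$. Take $\mathcal C$ from Lemma 5. Since $|B(z)-B(\zeta)|\le2\rho(z,\zeta)$, its curves of diameter less than $r$ enclose no zero, and we discard them. By the maximum and minimum principles, on each component of $\mathbb D\setminus\mathcal C$ either $|B|\le\delta/16$ or $|B|\ge\tau$.

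Choose a maximal $r$-separated set $\{z_j\}\subset\mathcal C$. The balls of radius $r/2$ about these points are disjoint, and each contains a part of $\mathcal C$ of length at least $cr(1-|z_j|)$. The Carleson property therefore gives
$$\sup_z\sum_j\big(1-\rho(z,z_j)^2\big)\le\delta^{-C}.$$
Keep the points within distance $\frac12$ of $\mathbb D_t$. At these points $|f_3|\ge3\tau/4$. Lemma 6, with $\mu_j=-f_1(z_j)/f_3(z_j)$, gives $x_1\in H^\infty_{\mathbb R}$ with $|x_1|\le1$ such that
$$F=f_1+x_1f_3\quad\text{satisfies}\quad|F(z_j)|\ge\delta^{C_1}.$$

**Step 2: the set where $F$ is small.** Let $\eta=\delta^{C_2}$, with $C_2$ large, and let $\mathcal O$ be a component of $\{z\in\mathbb D_t:|F(z)|<\eta\}$.

Suppose $\mathcal O$ meets $\mathcal C$ at $\zeta$, and choose $z_j$ within distance $r$ of $\zeta$. If $\mathcal O$ left the ball of radius $3r$ about $\zeta$, it would contain a path from $\zeta$ to the boundary of the ball of radius $2r$ about $z_j$. By Beurling's projection theorem, this path has harmonic measure at least an absolute $c$ in the latter ball, seen from $z_j$. The two-constants theorem would give $|F(z_j)|\le2\eta^c<\delta^{C_1}$, a contradiction. Hence $|B|\ge\tau-6r=\tau/2$ on $\mathcal O$.

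It follows that on every component $\mathcal O$, either $|f_3|\ge\tau/4$ throughout or $|f_3|\le\delta/8$ throughout.

**Step 3: the second function.** Define $\psi=(1-f_2)/f_3$ on the components of the first kind, and $\psi=0$ on the remaining ones. This function is symmetric, holomorphic and bounded by $8/\tau$.

On components of the first kind, $f_2+\psi f_3=1$. On the others, $|f_1|\le\eta+\delta/8$, so $|f_2+\psi f_3|=|f_2|\ge\delta/2$.

Apply Lemma 2(a) on $\mathbb D_t$, with $n=F/2$ and level $\eta/2$. It gives a symmetric holomorphic $x_2$ with $|x_2|\le\delta^{-C}$, and with $|x_2-\psi|\le\delta^{-C}|F|$ where $|F|<\eta/2$. Therefore
$$|f_1+x_1f_3|+|f_2+x_2f_3|\ge\delta^{C_3}\quad\text{on }\mathbb D_t.$$
All constants are independent of $t$. Let $t\to1$ along a sequence for which $x_1$ and $x_2$ converge locally uniformly. The corona case of Lemma 2(b) then supplies $g_1$ and $g_2$. ∎

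### B.3 Proof of Lemma 3

We use three standard facts about commutative rings of stable rank at most two [20]:

- the property passes to quotient rings;
- if $a\in R^l$, $l\ge2$, and $(a,c)$ is unimodular, then $a+cx$ is unimodular for some $x\in R^l$;
- a unimodular column of length $l\ge2$ is the first column of a matrix in $SL_l(R)$.

Call an $l\times k$ matrix *completable* if it forms the first $k$ columns of a matrix in $SL_l(R)$.

**Claim.** *Let $A$ be $l\times k$ with $k<l$. Suppose that, modulo each maximal ideal, $A$ has rank $k$ or $[A\ B]$ has rank $l$. Then $A+BZ$ is completable for some $Z$.*

We induct on $k$, the case $k=0$ being trivial. The claim is unaffected by adding $BZ$ to $A$, by elementary column operations on $A$, and by left multiplication of $[A\ B]$ by $SL_l(R)$.

Write $A=[a\ A_2]$. No maximal ideal contains both the entries of $a$ and the $l\times l$ minors of $[A_2\ B]$. So $(a,c)$ is unimodular for some $c$ in the ideal of these minors. Choose $x$ with $a+cx$ unimodular. By Cramer's rule, $cx$ lies in the range of $[A_2\ B]$, so replacing $a$ by $a+cx$ is a combination of the operations above.

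This replacement preserves the hypothesis. The range of $[A\ B]$ is unchanged, and $c$ lies in every maximal ideal at which $[A\ B]$ has rank less than $l$. We may now take $a=e_1$. Delete the first row of $[A\ B]$ and the first column of $A$, and apply the induction hypothesis. This proves the claim.

We prove the lemma by induction on the size $p$ of $D$. The case $p=1$ is the hypothesis. The problem is unchanged by adding $EQ$ to $D$, by column operations of determinant one on $D$, and by left multiplication of $[D\ E]$ by $SL_p(R)$.

Apply the claim to the first $p-1$ columns of $D$, with $B$ consisting of the last column and $E$. The operations just listed then give
$$D=\begin{bmatrix}I&0\\0&a\end{bmatrix},\qquad E=\begin{bmatrix}E'\\e\end{bmatrix}.$$
Let $\mathfrak a$ be the ideal generated by the row $e$. Right invertibility makes $a$ a unit modulo $\mathfrak a$. In $R/\mathfrak a$, the unit $f/a$ is congruent to $1$ modulo the entries of $E'$. The induction hypothesis over $R/\mathfrak a$ gives $Q'$ with
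$$a\det(I+E'Q')\equiv f\pmod{\mathfrak a}.$$

Let $A=[I;0]+EQ'$, let $d_p$ be the last column of $D$, and put $r=f-\det[A\ d_p]\in\mathfrak a$. Modulo a maximal ideal containing $r$, the matrix $A$ has full column rank. Modulo any other maximal ideal, $e\ne0$, so $[A\ \ rE]$ has full row rank. The claim gives a completable $A'=A+rEZ$, and still $\det[A'\ d_p]\equiv f\pmod{\mathfrak a}$.

The map $x\mapsto\det[A'\ x]$ identifies $\operatorname{coker}A'$ with $R$. Hence $\operatorname{coker}[A'\ E]\cong R/\mathfrak a'$, where
$$\mathfrak a'=\{\det[A'\ Eq]:q\in R^m\}.$$
But $[A'\ E]$ has the same range as $[\,[I;0]\ \ E\,]$, whose cokernel is $R/\mathfrak a$. Comparing annihilators gives $\mathfrak a'=\mathfrak a$. Therefore $\det[A'\ \ d_p+Eq]=f$ for some $q$. ∎
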